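# Horizon-free updates for finite-state recipients of probabilistic commitments: possible for achievement, impossible for maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic commitment tells its recipient little about what the provider will do, and the provider may itself learn more only during execution. We ask how many run-time updates the recipient needs in order to do almost as well as if it watched the provider at every step. We consider one binary precondition that toggles at most once and never hurts the recipient. The recipient has $S$ local states, arbitrary stochastic and time-varying dynamics, and total reward in $[0,1]$. For achievement commitments, we prove that suboptimality $\varepsilon$ is attainable with a number of updates, and of bits, that depends only on $S$ and $\varepsilon$, whatever the horizon and the provider. For maintenance commitments, we give a four-state recipient for which updates at a tenth of all time steps, of any content, are almost worthless. Our bound for achievement comes from a compactness argument and is not explicit. We prove that, for a small absolute $\varepsilon$, it must grow at least as $2^{\Omega(S^{1/5})}$.

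**Keywords:** probabilistic commitment; multiagent planning; communication; achievement commitment; maintenance commitment

## 1. Introduction

### 1.1. Motivation

Suppose that one robot has promised another that it will probably open a door by noon. During the morning, the first robot, the *provider*, learns about its own tasks and revises its plans. The second robot, the *recipient*, keeps making choices whose merit depends on the door. It would do best if it heard everything the provider learns. But a commitment is useful precisely because it is supposed to spare the agents such close coupling.

Zhang, Durfee and Singh [1] studied a recipient that hears only the initial promise. They distinguished promises to *achieve* a precondition from promises to *maintain* one. A pessimistic interpretation of an achievement commitment loses at most $\Delta$, the difference between the recipient's values with the precondition always and never enabled. For maintenance, each of the five interpretations they examined can lose more. They concluded that maintenance probably requires tighter coupling. They also asked how many time steps, and which ones, a commitment must describe to guarantee a given suboptimality, noting that extra promises cost the provider flexibility.

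We study the run-time form of this question. Instead of promising more in advance, the provider sends updates during execution, which leaves its behavior unrestricted. The number of updates needed then measures how tightly the agents must be coupled, independently of any particular language or interpretation.

### 1.2. Contributions

All results concern one precondition that toggles at most once and never hurts the recipient, with total reward in $[0,1]$ (Assumptions 1 and 2). The benchmark is a recipient that observes the provider's entire history as it unfolds.

1. **Achievement needs boundedly many updates (Theorem 1).** For a recipient with $S$ local states, $k(S,\varepsilon)$ updates give suboptimality at most $\varepsilon$. Their times are fixed before execution, using both agents' models. No stationarity, discounting or mixing is assumed. A randomized schedule can be chosen from the recipient's model alone (Corollary 1).

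2. **Maintenance can need linearly many (Theorem 2).** For every large horizon $H$, there is an instance with a four-state recipient in which every protocol with $H/10$ updates loses almost all of $\Delta$. Here $\Delta$ does not shrink with $H$.

3. **The dependence on $S$ is unavoidable (Theorem 3).** For a small absolute $\varepsilon$, an achievement commitment can require $2^{\Omega(S^{1/5})}$ updates. With $S=O(H^2)$ it can require $H-1$ updates.

One might expect Theorem 1 to follow because the probability of success is a bounded martingale and so rarely moves far. This reasoning fails twice. First, in Theorem 3 that probability stays exactly $1/2$ until the last decision, yet the earlier updates are essential. Second, small errors add up. Keeping a forecast accurate to $\delta$ may take $\delta^{-2}$ updates, so a loss of $\delta$ per update gives no bound.

Our proof bounds the loss in relative terms. The recipient usually plans for a slightly exaggerated version of the latest forecast. Its loss against the real provider is then a small fraction of its loss against an imaginary, independent provider. The latter loss totals at most one over the whole horizon.

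### 1.3. Related work

Uncertain commitments go back to Xuan and Lesser [2]. The closest work is [1]. The querying method of [3] concerns choosing a commitment before execution. Influence-based abstraction summarizes other agents without loss for a given observation structure [4], and its approximate version has loss bounds that grow with the horizon [5].

When to communicate is a classical question for decentralized MDPs. Earlier work provides models, complexity results and myopic methods [6–8]. Musavi et al. [9] schedule updates in time-varying MDPs using a regret bound that relies on a contraction condition. Communication bounds independent of the agents' observation spaces are known for reaching agreement [10], and for one-shot decisions that admit short protocols [11]. We know of no earlier horizon-independent bound for arbitrary time-varying recipients. The horizon-free structure of uncontrolled finite inhomogeneous Markov chains [12] is similar in spirit, but we do not use it.

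Several ingredients are borrowed. The upper bound in Lemma 1 is a perfect-information relaxation [13]. The use of rapidly shrinking scales follows strong regularity arguments [14]. The walks in Theorem 3 resemble the Markov construction by which Gensbittel, Pęski and Renault [15] show that higher-order information keeps its value in zero-sum games. We combine them with Linial's iterated polynomial set systems [16] and the quadratic scoring rule [17].

## 2. Preliminaries

### 2.1. The provider and the recipient

Time runs over $t=0,\dots,H$. The **provider** is any stochastic process with finitely many possible histories. An example is a finite MDP under a policy that learns and replans. We write $\mathcal F_t$ for its history through time $t$, and $\mathbb E_t$ for expectation given $\mathcal F_t$.

The history determines a feature $u_t\in\{-,+\}$ that toggles at most once, at a time $\tau\in\{1,\dots,H,\infty\}$. In an *achievement* instance $u_0=-$, and a commitment $(T,p)$ promises $\Pr(\tau\le T)\ge p$. In a *maintenance* instance $u_0=+$, and it promises $\Pr(\tau>T)\ge p$. Our upper bound holds for every $(T,p)$.

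The **recipient** has a local state $s_t\in\{1,\dots,S\}$, which does not include the time. At time $t<H$ it observes $(s_t,u_t)$ and picks an action $\alpha$ from a finite nonempty set $A_t(s_t,u_t)$. It earns $r_t(s_t,u_t,\alpha)$ and moves according to $P_t(\cdot\mid s_t,\alpha)$, using randomness independent of the provider. At time $H$ it earns $g(s_H,u_H)$. It does not affect the provider.

**Assumption 1.** $A_t(s,-)\subseteq A_t(s,+)$, and changing $u$ from $-$ to $+$ never decreases $r_t$ or $g$.

In words, whatever can be done without the precondition can be done with it, with the same effect and no less reward. This is a version of Assumptions 1 and 2 of [1], imposed on all actions.

**Assumption 2.** Rewards are nonnegative. From any state and time, and under any values of the feature, the total remaining reward is at most $1$.

### 2.2. Updates and suboptimality

**Definition 1.** In a *$k$-update protocol*, the provider may send a message at each time $t$, based on $\mathcal F_t$ and on shared randomness. The message arrives before the recipient acts at $t$. At most $k$ messages are sent in any run. The protocol may depend on both agents' models.

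For $v\in\mathbb R^S$, define the Bellman operators

$$(\Phi^u_tv)(s)=\max_{\alpha\in A_t(s,u)}\Big[r_t(s,u,\alpha)+\sum_{s'}P_t(s'\mid s,\alpha)v(s')\Big],\qquad \Phi^u_{a,t}=\Phi^u_a\circ\cdots\circ\Phi^u_{t-1}.$$

Throughout, $\|\cdot\|$ is the maximum norm, vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. The operators are monotone, coordinatewise convex and $1$-Lipschitz. Assumption 1 gives $\Phi^-_{a,t}\le\Phi^+_{a,t}$.

A recipient that observes $\mathcal F_t$ at every step has the random value vectors

$$V_H=g(\cdot,u_H),\qquad V_t=\Phi^{u_t}_t\,\mathbb E_tV_{t+1}\in[0,1]^S.$$

The *suboptimality* of a protocol is $\mathbb E V_0(s_0)$ minus the recipient's expected reward under the protocol. This benchmark is at least as demanding as knowing the law of $\tau$, which is the benchmark in [1].

Let $\Delta$ be the recipient's optimal value when $u\equiv+$, minus its optimal value when $u\equiv-$. Acting as though $u\equiv-$ needs no updates and has suboptimality at most $\Delta$.

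## 3. Bounding the number of updates for achievement commitments

In this section all instances are achievement instances with $S$ local states.

Let $m_t=\mathbb EV_t$ and $V_t^+=\Phi^+_{t,H}\,g(\cdot,+)$. Both vectors are deterministic, and $V_t=V_t^+$ once $\tau\le t$.

A *plan* $\pi$ for a window $[a,t]$ is a policy for steps $a,\dots,t-1$ that ignores the feature and uses only actions available under $-$. Let $L_\pi v$ be its value vector with rewards $r(\cdot,-,\cdot)$ and terminal vector $v$. The map $L_\pi$ is affine and $L_\pi v\le\Phi^-_{a,t}v$. Equality holds for a plan that is optimal for $v$.

We measure how much can be learned in the window by

$$N_{a,t}=\mathbb E_a\|V_t-\mathbb E_aV_t\|+\Pr(a<\tau\le t\mid\mathcal F_a).$$

**Lemma 1.** *For $a\le t$,*

$$\Phi^-_{a,t}\mathbb E_aV_t\;\le\; V_a\;\le\;\mathbb E_a\Phi^{u_t}_{a,t}V_t, \tag{1}$$

$$\|V_a-\Phi^{u_a}_{a,t}\mathbb E_aV_t\|\le N_{a,t}. \tag{2}$$

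**Proof.** We prove (1) by backward induction on $a$, starting from $a=t$. Monotonicity and Jensen's inequality give

$$V_a\ge\Phi^-_a\mathbb E_a\Phi^-_{a+1,t}\mathbb E_{a+1}V_t\ge\Phi^-_{a,t}\mathbb E_aV_t,$$

$$V_a\le\Phi^{u_a}_a\mathbb E_a\Phi^{u_t}_{a+1,t}V_t\le\mathbb E_a\Phi^{u_a}_a\Phi^{u_t}_{a+1,t}V_t\le\mathbb E_a\Phi^{u_t}_{a,t}V_t.$$

The last step uses that the feature can only improve.

If $u_a=+$, the left side of (2) is zero. Suppose $u_a=-$. When $u_t=-$, the integrand on the right of (1) is at most $\Phi^-_{a,t}\mathbb E_aV_t+\|V_t-\mathbb E_aV_t\|$. When $u_t=+$, it equals $V_a^+\le1\le\Phi^-_{a,t}\mathbb E_aV_t+1$. Now (1) gives (2). □

In particular, every plan satisfies

$$L_\pi m_t\le\mathbb E\,\Phi^-_{a,t}\mathbb E_aV_t\le m_a,\qquad L_\pi V_t^+\le V_a^+. \tag{3}$$

### 3.1. A bounded clock

We first replace calendar time by a clock of bounded total length that advances whenever something relevant is learned.

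Let $\mathcal X=[0,1]^S\times\{-,+\}$. The distance between $(v,u)$ and $(v',u')$ is $\|v-v'\|$ if $u=u'$, and $1$ otherwise. The set $\mathcal P(\mathcal X)$ of probability measures on $\mathcal X$ is compact under the $1$-Wasserstein metric, which induces weak convergence.

Let $X_t=(V_t,u_t)$, and let $\mu_t$ be its law. A point is *$(\eta,c)$-popular* at time $t$ if the closed ball of radius $\eta$ around it has $\mu_t$-mass at least $c$.

Primes will mark an independent copy of the provider. Set $D_t=\|V_t-V_t'\|$ if neither copy has toggled by time $t$, and $D_t=1$ otherwise. The clock is

$$\Psi_t=\mathbb E D_t^2+\Pr(\tau\le t)\in[0,2].$$

**Lemma 2.** *The clock is nondecreasing. For $a\le t$ and $\delta,c\in(0,1]$, the jump event $J=\{a<\tau\le t\}\cup\{\|V_t-\mathbb E_aV_t\|>\delta\}$ satisfies*

$$\Pr(J)\le\frac{129}{c\delta^3}(\Psi_t-\Psi_a)+\Pr\big(X_t\text{ is not }(\delta/8,c)\text{-popular}\big). \tag{4}$$

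*Moreover, $\mathbb EN_{a,t}\le\vartheta(\Psi_t-\Psi_a)$ for a nondecreasing function $\vartheta$ that depends only on $S$ and tends to $0$ at $0$.*

**Proof.** If neither copy has toggled by time $t$, then $D_t\le\|\mathbb E_tV_{t+1}-\mathbb E'_tV'_{t+1}\|$, which is at most the conditional expectation of $D_{t+1}$. Otherwise $D_t=D_{t+1}=1$. Thus $D$ is a nonnegative submartingale, and

$$\mathbb E(D_t-D_a)^2\le\mathbb ED_t^2-\mathbb ED_a^2.$$

In particular, $\Psi$ is nondecreasing.

Take a third history, marked by a star, that agrees with the original through time $a$ and then continues independently. Define $D^*$ from the starred and primed histories. Since $D^*_a=D_a$,

$$\mathbb E(D_t-D_t^*)^2\le4(\Psi_t-\Psi_a).$$

Fix an original history for which $\tau>t$, $\|V_t-\mathbb E_aV_t\|>\delta$, and $X_t$ is $(\delta/8,c)$-popular. Given this history, $\|V_t^*-V_t\|$ has mean above $\delta$, so it exceeds $\delta/2$ with probability at least $\delta/2$. Independently, $X'_t$ is within $\delta/8$ of $X_t$ with probability at least $c$. When both happen, $D^*_t-D_t\ge\delta/4$.

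Such histories therefore have total probability at most $128(\Psi_t-\Psi_a)/(c\delta^3)$. Also $\Pr(a<\tau\le t)\le\Psi_t-\Psi_a$, and $J$ cannot occur when $\tau\le a$. This proves (4).

Finally, partition $\mathcal X$ into $n$ cells of diameter at most $\delta/8$, where $n$ depends only on $S$ and $\delta$. An unpopular point lies in a cell of mass below $c$, so the last term of (4) is at most $cn$. We have $\mathbb EN_{a,t}\le\delta+2\Pr(J)$. This becomes uniformly small if we choose first $\delta$, then $c$, and then $\Psi_t-\Psi_a$ small. □

### 3.2. The cost of late revelation

For $a\le r\le f$ and $\nu\in\mathcal P(\mathcal X)$, let

$$\Gamma_\nu(r)=\Phi^-_{a,r}\Big(\int\Phi^u_{r,f}\,y\;d\nu(y,u)\Big).$$

This is the value at time $a$ of an auxiliary problem that ends at time $f$. A terminal vector $y$ and a feature value $u$ are drawn from $\nu$. Both are revealed at time $r$, when $u$ also takes effect.

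For $a\le b\le t\le f$, the largest cost of postponing the revelation from $b$ to $t$ is

$$G_{a,f}(b,t)=\sup_\nu\|\Gamma_\nu(b)-\Gamma_\nu(t)\|.$$

**Lemma 3.** *Shrinking $[b,t]$ does not increase $G_{a,f}(b,t)$. For each integer $j\ge1$ there is an integer $K_j$, depending only on $j$ and $S$, with the following property. Whenever $f\ge r_0\ge r_1\ge\dots\ge r_{K_j}\ge a$, some $i<K_j$ has $G_{a,f}(r_{i+1},r_i)\le1/j$.*

**Proof.** By $\Phi^u_r\ge\Phi^-_r$ and Jensen's inequality, $\Gamma_\nu(r)$ is nonincreasing in $r$. This gives the first claim.

The coordinates of $\Gamma_\nu(r)$ lie in $[0,2]$ and are $2$-Lipschitz in $\nu$. Take a finite $1/(8j)$-net $\mathcal N$ of $\mathcal P(\mathcal X)$, and set $K_j=4jS|\mathcal N|$. The decreases of $\Gamma_\nu$ over the intervals $[r_{i+1},r_i]$, summed over all intervals, all coordinates and all $\nu\in\mathcal N$, total at most $2S|\mathcal N|$. Some interval thus contributes at most $1/(2j)$. Passing from the net to an arbitrary $\nu$ adds at most $1/(2j)$. □

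### 3.3. Planning for one window

The next lemma is the core of the proof. It bounds the loss from using a single update in a window. Apart from two additive errors, the bound consists of small multiples of quantities that telescope.

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$ and $\mu\in\mathcal P(\mathcal X)$. There is an integer $j=j(\mu)$ such that, for every $\gamma>0$, some open neighborhood $O(\mu,\gamma)$ of $\mu$ has the following property in every instance. Suppose that $a\le b\le t\le f$ and*

$$\Psi_f-\Psi_a\le1/j,\qquad G_{a,f}(b,t)\le1/j,\qquad\mu_t\in O(\mu,\gamma).$$

*Then there are $\mathcal F_a$-measurable $w\in[-1,2]^S$ and $Z\ge0$, with*

$$\mathbb EZ\le\varepsilon(\Psi_t-\Psi_a)+\vartheta(\Psi_b-\Psi_a)+\gamma,$$

*such that on $\{\tau>a\}$ every plan $\pi$ for $[a,t]$ satisfies*

$$V_a-L_\pi\mathbb E_aV_t\le(\Phi^-_{a,t}w-L_\pi w)+3\varepsilon(m_a-L_\pi m_t)+\varepsilon(V^+_a-L_\pi V_t^+)+Z. \tag{5}$$

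**Proof.** Write $V=V_t$, $\bar V=\mathbb E_aV$, $\xi=V-\bar V$, $m=m_t$ and $\Phi=\Phi^-_{a,t}$. Call a nonnegative term *negligible* if its expectation tends to zero as $\mu_t\to\mu$, uniformly over instances. Our negligible terms will not depend on $\pi$.

*Step 1: constants.* Given $\eta>0$, cover the support of $\mu$ by finitely many open balls of radius $\eta/2$ centered in the support. Let $c(\eta)>0$ be half the least $\mu$-mass of these balls. As $\mu_t\to\mu$, each ball eventually has $\mu_t$-mass at least $c(\eta)$, and the mass of their union tends to one. Hence the probability that $X_t$ is not $(\eta,c(\eta))$-popular is negligible.

Let $U$ be the range of the covariance matrix of the vector component of $\mu$. Choose $\lambda\in(0,1]$ so that this covariance is at least $3\lambda I$ on $U$. Let $\Pi$ be the orthogonal projection onto $U$, and $\Pi^\perp=I-\Pi$. The term $\|\Pi^\perp(V-m)\|$ is negligible. By Jensen's inequality, so are $\|\Pi^\perp(\bar V-m)\|$ and $\|\Pi^\perp\xi\|$.

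Define, in this order,

$$\delta=\frac{\varepsilon\lambda}{S},\qquad C=\frac{129}{c(\delta/8)\delta^3},\qquad\eta=\frac{\varepsilon}{4C},\qquad c_0=\frac{c(\eta)}2,\qquad\eta_1=\frac{\varepsilon c_0\eta}2.$$

Choose $j$ so that

$$1/j\le\eta_1,\qquad\vartheta(1/j)<\min\{\lambda/S,\ \eta c_0,\ \eta_1c(\eta_1)\}. \tag{6}$$

These constants depend only on $S$, $\varepsilon$ and $\mu$.

Let $J$ be the jump event of Lemma 2 for this $\delta$, and let $p=\Pr(J\mid\mathcal F_a)$. By (4),

$$\mathbb E[4\eta p]\le\varepsilon(\Psi_t-\Psi_a)+\text{negligible}. \tag{7}$$

Fix a plan $\pi$ and define its regret $R(v)=\Phi v-L_\pi v$. This map is nonnegative, convex and $2$-Lipschitz, and it is at most $2$ on $[0,1]^S$. Put

$$A=\mathbb ER(\bar V'),\qquad B=V_a^+-L_\pi V_t^+,$$

where $\bar V'$ is an independent copy of $\bar V$. By (3), $0\le A\le m_a-L_\pi m_t$ and $B\ge0$. On $\{\tau>a\}$, the upper bound in (1) gives

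$$V_a-L_\pi\bar V\le\mathbb E_aR(V)+pB. \tag{8}$$

*Step 2: histories with $p\le\varepsilon c_0$.* Here we use the exaggerated forecast

$$w=\frac{\bar V-\varepsilon m}{1-\varepsilon}.$$

Since $V=(1-\varepsilon)w+\varepsilon(m+\xi/\varepsilon)$, convexity gives

$$R(V)\le R(w)+\varepsilon R(m+\xi/\varepsilon).$$

Suppose first that $\|\xi\|\le\delta$. We will express $m+\xi/\varepsilon$, up to a negligible error, as a reweighted mean of $\bar V'$.

For $\mu_t$ close to $\mu$, the covariance of $\Pi V$ is at least $2\lambda I$ on $U$. The covariance of $\Pi\xi$ has trace at most $S\,\mathbb E\|\xi\|\le\lambda$, by (6). The covariance $\Sigma$ of $\Pi\bar V$ is the difference of these two, so it is at least $\lambda I$ on $U$. With $\xi$ held fixed, define

$$\kappa(v)=1+\varepsilon^{-1}\langle\Pi(v-m),\Sigma^{-1}\Pi\xi\rangle,$$

taking $\kappa=1$ if $U=\{0\}$. On $[0,1]^S$ we have $|\kappa-1|\le S\delta/(\varepsilon\lambda)=1$. Averaging over $\bar V'$ gives $\mathbb E\kappa(\bar V')=1$ and

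$$\mathbb E[\kappa(\bar V')\bar V']=m+\Pi\xi/\varepsilon+\mathbb E\big[(\kappa(\bar V')-1)\Pi^\perp(\bar V'-m)\big].$$

This point differs negligibly from $m+\xi/\varepsilon$. By Jensen's inequality, the value of $R$ there is at most $\mathbb E[\kappa(\bar V')R(\bar V')]\le2A$. Therefore

$$R(V)\le R(w)+2\varepsilon A+\text{negligible}\qquad\text{if }\|\xi\|\le\delta.$$

Suppose next that $\|\xi\|>\delta$, which has conditional probability at most $p$. If $X_t$ is $(\eta,c(\eta))$-popular, then $\|V'-V\|\le\eta$ with probability at least $2c_0$. By (6) and Markov's inequality, $\|\xi'\|>\eta$ has probability at most $c_0$. So $\|\bar V'-V\|\le2\eta$ with probability at least $c_0$. Since $R$ is nonnegative and $2$-Lipschitz,

$$R(V)\le A/c_0+4\eta.$$

Unpopular values of $X_t$ contribute a negligible term.

Substituting both cases in (8), and using $p\le\varepsilon c_0$, we obtain

$$V_a-L_\pi\bar V\le R(w)+3\varepsilon A+\varepsilon B+4\eta p+\text{negligible}. \tag{9}$$

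*Step 3: histories with $p>\varepsilon c_0$.* Here we use $w=\bar V$. These histories may be rare, so an unconditional bound on what is learned does not control them. Popularity lets us borrow a description of $V$ from a typical history.

By (6), $\Pr(N_{t,f}>\eta_1)<c(\eta_1)$. If $X_t$ is $(\eta_1,c(\eta_1))$-popular, there is therefore a history with $N_{t,f}\le\eta_1$ whose point at time $t$ lies within $\eta_1$ of $X_t$. That history has the same feature value, because $\eta_1<1$. Let $Y$ be the value of $\mathbb E_tV_f$ on it. By (2),

$$\|V-\Phi^{u_t}_{t,f}Y\|\le2\eta_1.$$

If $X_t$ is unpopular, set $Y=0$. Then $\zeta=\mathbb E_a\|V-\Phi^{u_t}_{t,f}Y\|$ is at most $2\eta_1$ plus a negligible term.

Let $\nu$ be the law of $(Y,u_t)$ given $\mathcal F_a$. On $\{\tau>a\}$, apply (2) to $[a,b]$, then (1) to $[b,t]$, and then the hypothesis on $G$:

$$\begin{aligned}
V_a&\le\Phi^-_{a,b}\,\mathbb E_a\Phi^{u_t}_{b,t}V+N_{a,b}\\
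&\le\Gamma_\nu(b)+\zeta+N_{a,b}\\
&\le\Gamma_\nu(t)+1/j+\zeta+N_{a,b}\\
&\le\Phi\bar V+1/j+2\zeta+N_{a,b}.
\end{aligned}$$

Since $1/j+4\eta_1\le5\eta_1\le4\eta p$, this yields

$$V_a-L_\pi\bar V\le R(w)+4\eta p+N_{a,b}+\text{negligible}. \tag{10}$$

*Step 4: conclusion.* Let $Z$ be $4\eta p+N_{a,b}$ plus the negligible terms in (9) and (10). Then (5) holds in both cases. By (7) and Lemma 2, $\mathbb EZ$ obeys the stated bound once the neighborhood of $\mu$ is small enough. □

### 3.4. Covering the horizon

Lemma 4 imposes a condition at each end of a window, and the scale at which these conditions hold varies from one time to another. We now show that boundedly many such windows still cover the horizon.

**Theorem 1.** *For every $S$ and $\varepsilon>0$ there is a finite $k(S,\varepsilon)$ with the following property. Every achievement instance with $S$ local states that satisfies Assumptions 1 and 2 has a protocol with suboptimality at most $\varepsilon$, in which the provider sends at most $k(S,\varepsilon)$ bits in total, at no more than $k(S,\varepsilon)$ times fixed before execution.*

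**Proof.** It suffices to obtain suboptimality $9\varepsilon$ for $\varepsilon<1/2$.

*Scales.* Choose integers $n_1,n_2,\dots$ recursively, with $n_\ell\ge\ell$ and $n_\ell$ dividing $n_{\ell+1}$, so that

$$Q_\ell\,\vartheta(1/n_{\ell+1})\le\varepsilon2^{-\ell},\qquad\text{where }Q_\ell=3\cdot2^\ell n_\ell.$$

Divide the indices into consecutive blocks. Block $j$ is $[\ell_j,\ell_{j+1})$, where $\ell_1=1$ and $\ell_{j+1}=\ell_j+K_j$. Choose $\gamma_j>0$ with $Q_\ell\gamma_j\le\varepsilon2^{-\ell}$ throughout block $j$.

Let $O_j$ be the union of the neighborhoods $O(\mu,\gamma_j)$ over all $\mu$ with $j(\mu)=j$. These open sets cover $\mathcal P(\mathcal X)$. By compactness, $O_1,\dots,O_{j^*}$ cover it for some $j^*$. Everything chosen so far depends only on $S$ and $\varepsilon$.

*Marks.* Now fix an instance. At stage $\ell$, group the times $0,\dots,H$ by the value of $\lfloor n_\ell\Psi_t\rfloor$. This gives at most $3n_\ell$ intervals, called *pieces*, each of clock length at most $1/n_\ell$. Each stage refines the previous one. Let $e_\ell(a)$ be the last time in the stage-$\ell$ piece containing $a$.

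For $\ell$ in block $j$, call time $a$ *marked at stage $\ell$* if

$$\mu_a\in O_j\quad\text{and}\quad G_{a,f}\big(e_{\ell+1}(a),e_\ell(a)\big)\le1/j,\qquad\text{where }f=e_{\ell_j}(a).$$

Every time $a$ has $\mu_a\in O_j$ for some $j\le j^*$. By Lemma 3, it is marked at some stage of that block.

*Windows.* We maintain a collection of pending intervals, initially just $\{0,\dots,H\}$. At stage $\ell$, cut the pending intervals at the boundaries of the stage-$\ell$ pieces. From each resulting part that contains a marked time, remove the interval $[a,t]$ between its first and last marked times, and call it a window. The remaining times stay pending.

Each part leaves at most two pending intervals. By induction, stage $\ell$ has at most $3(2^\ell-1)n_\ell\le Q_\ell$ parts, and hence at most $Q_\ell$ windows. After block $j^*$ no time is pending. The horizon is thus divided into *segments* of two kinds: windows of positive length, and single steps joining consecutive windows. Their number is at most

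$$k_0=2\sum_{\ell<\ell_{j^*+1}}Q_\ell.$$

Consider a window $[a,t]$ from stage $\ell$ in block $j$. Take $f=e_{\ell_j}(a)$ and $b=\min\{t,e_{\ell+1}(a)\}$. Then $t\le e_\ell(a)\le f$, and $\Psi_f-\Psi_a\le1/n_{\ell_j}\le1/j$. The mark on $a$ gives $G_{a,f}(b,t)\le1/j$, and the mark on $t$ gives $\mu_t\in O_j$. So Lemma 4 applies, with

$$\mathbb EZ\le\varepsilon(\Psi_t-\Psi_a)+\vartheta(1/n_{\ell+1})+\gamma_j.$$

Summed over all windows, these expectations total at most $2\varepsilon+\varepsilon+\varepsilon=4\varepsilon$. For a single step $[a,a+1]$, inequality (5) holds with $w=\mathbb E_aV_{a+1}$ and $Z=0$.

*The protocol.* At the start $a$ of each segment, if $u_a=-$, the provider sends $w$ rounded to accuracy $\varepsilon/(2k_0)$. The recipient follows, for the whole segment, a plan $\pi$ that is optimal for the rounded vector. The first term on the right of (5) is then at most $\varepsilon/k_0$. If $u_a=+$, the recipient acts optimally from then on without further messages. The number of bits sent is bounded in terms of $S$ and $\varepsilon$.

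*The loss.* Given both agents' histories at time $a$, the state that a plan reaches at time $t$ is independent of $V_t$. By Assumption 1, a toggle inside the segment leaves the plan feasible and cannot reduce its rewards. Telescoping $V_a(s_a)$ therefore bounds the suboptimality by

$$\sum_{\text{segments }[a,t]}\mathbb E\Big[\mathbf 1_{\{\tau>a\}}\,(V_a-L_\pi\mathbb E_aV_t)(s_a)\Big].$$

We apply (5) to each term. Since rewards are nonnegative,

$$\sum_{[a,t]}\mathbb E\big[\mathbf 1_{\{\tau>a\}}(m_a-L_\pi m_t)(s_a)\big]\le\mathbb E\sum_{[a,t]}\mathbf 1_{\{\tau>a\}}\big(m_a(s_a)-m_t(s_t)\big)\le1.$$

The last sum telescopes because the segments with $\tau>a$ form an initial run. The same bound holds with $V^+$ in place of $m$. The four terms of (5) thus contribute at most $\varepsilon+3\varepsilon+\varepsilon+4\varepsilon=9\varepsilon$. □

The schedule in this proof depends on the provider. Randomization removes that dependence.

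**Corollary 1.** *Fix a recipient as in Theorem 1. There is a distribution over sets of at most $k(S,\varepsilon)$ times, depending only on the recipient and $\varepsilon$, such that every achievement provider has a protocol that uses the sampled times and has expected suboptimality at most $\varepsilon$.*

**Proof.** Consider the finitely many schedules of this size that contain time $0$. Associate with each provider the vector of its least suboptimalities under these schedules, where each update reports the whole history.

A mixture of finitely many providers, with the choice included in $\mathcal F_0$, is again a provider. Its vector is the corresponding average. The set of these vectors is therefore convex. By Theorem 1, it misses the open orthant in which every coordinate exceeds $\varepsilon$. A separating hyperplane has a nonnegative normal, which after normalization is the required distribution. □

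### 3.5. Summary

An achievement recipient of bounded size needs to hear from the provider at only boundedly many moments. The direction of the toggle enters through the feasibility of plans and the inequalities in Lemmas 1 and 3.

If the feature never toggles, the proof does not use the form of $V_H$, and the terms involving $V^+$ can be dropped. Theorem 1 therefore also holds for any $S$-state MDP satisfying Assumption 2 whose terminal reward vector is random and is learned gradually by an outside observer.

## 4. Lower bounds on the number of updates

The following bounds allow arbitrary message content and adaptive timing, so silence may also carry information. By averaging, it suffices to consider deterministic protocols.

### 4.1. No horizon-free bound for maintenance commitments

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $H$, there is a maintenance instance satisfying Assumptions 1 and 2, with a deterministic four-state recipient and $\Delta=\varepsilon/16$, in which every protocol with at most $H/10$ updates has suboptimality at least $(1-\varepsilon)\Delta$.*

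**Proof.** Let $n=\lfloor(H-1)/2\rfloor$. Round $i\le n$ has two slots, at times $2i-1$ and $2i$. At time $2i-2$, the provider learns an independent uniform $x_i\in\{1,2\}$, which is the slot at risk in that round.

Independently, a failing round $I$ equals each $i\le n$ with probability $\varepsilon/(2n)$, and equals $\infty$ otherwise. The feature toggles in slot $x_I$ of round $I$. The provider learns $I$ only when this happens.

The recipient is *sheltered*, *exposed*, *withdrawn* or *crashed*. It starts sheltered, and the last two states are absorbing. At times $0,\dots,2n$ it has the following actions.

- While sheltered or exposed, it can advance if $u=+$. At an even time, advancing lets it choose which of these two states comes next. At an odd time, advancing swaps them. It is thus sheltered in exactly one slot of each round.
- While sheltered, it can always withdraw.
- While exposed, its only other action is to crash.

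If $H$ is even, we append an idle step. The only reward is terminal: $0$ if crashed, $1-\Delta$ if withdrawn, and $1$ otherwise. A fully informed recipient shelters in slot $x_i$ of each round and withdraws after a toggle. It earns $1-\varepsilon\Delta/2$.

Now consider a protocol with at most $H/10\le n/4$ updates, and its run with $I=\infty$. Let $y_i$ be the slot the recipient would choose if no message arrived at time $2i-2$. Set $y_i=1$ if it would not advance. Then $y_i$ is determined by $x_1,\dots,x_{i-1}$, so the events $\{x_i\ne y_i\}$ are independent and have probability $1/2$. By Hoeffding's inequality, at least $3n/8$ of them occur with probability at least $1-\exp(-n/32)$.

Fix such a sequence $x$. There are two cases.

- The recipient stops advancing at some point of this run. Then it earns at most $1-\Delta$ for every $I$, since a toggle also prevents the final advance.
- The recipient always advances. Then it is exposed in the slot at risk in at least $3n/8-n/4=n/8$ rounds. The run with $I=i$ agrees with this run until the toggle. So it crashes with probability at least $(n/8)\cdot\varepsilon/(2n)=\Delta$.

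In both cases its expected reward given $x$ is at most $1-\Delta$. The suboptimality is therefore at least $(1-\exp(-n/32)-\varepsilon/2)\Delta$, which proves the claim for large $H$. □

### 4.2. Dependence on the recipient's size for achievement commitments

**Theorem 3.** *Let $\varepsilon_0=2^{-28}$. There are achievement instances satisfying Assumptions 1 and 2, with deterministic recipients, as follows.*

*(a) For all large $H$, there is one with $S\le(48H)^2$ in which every protocol with at most $H-2$ updates has suboptimality at least $\varepsilon_0$.*

*(b) For an absolute constant $c>0$ and all large $S$, there is one with at most $S$ states in which every protocol with at most $2^{cS^{1/5}}$ updates has suboptimality at least $\varepsilon_0$.*

*In both, the feature can toggle only at time $H$, and $\Pr(u_H=+\mid\mathcal F_t)=1/2$ for all $t\le H-2$.*

**Proof.** A *course* is a layered directed graph with a single start vertex. The provider simulates a walker that moves at each step to a uniformly random out-neighbor. The move from layer $t$ to layer $t+1$ is drawn at time $t$. The recipient moves on the same graph and chooses its own edges.

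Call a layered graph *$\beta$-rigid* if a recipient at a different vertex from the walker, in any layer, rejoins it with probability at most $\beta$, even when told each move as it is drawn. Under concatenation, these bounds add.

*Polynomial steps.* Let $q$ be a power of two. Identify the vertices of a layer of size at most $q^4$ with distinct polynomials of degree at most three over $\mathbb F_q$. Let the next layer be $\mathbb F_q^2$, and join each polynomial to the $q$ points of its graph. Distinct polynomials share at most three points, so this *$q$-step* is $(3/q)$-rigid.

A layer $\mathbb F_q^2$ with $q=2^h\ge64$ can be shrunk to $M=64^2$ vertices. While $h>6$, replace $h$ by $\max\{6,\lceil h/2\rceil\}$ and append a $2^h$-step. This *funnel* has $O(\log\log q)$ steps. Its field sizes are distinct powers of two, each at least $64$, so it is $(1/8)$-rigid.

*The reward.* Take a $(1/4)$-rigid course with $H-1$ steps and final layer $\{1,\dots,M\}$. Suppose the walker ends at $i$ and the recipient at $i'$.

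At time $H-1$ the provider draws a fair sign. It then sets $u_H=+$ with probability $p=(1\pm i/M)/2$. The recipient's last action selects one of the two terminal states $\hat p=(1\pm i'/M)/2$. Its only reward is

$$(1-\hat p^2)/2+\hat p\,\mathbf 1_{\{u_H=+\}}\in[0,1].$$

Given $p$, this has mean $(1+p^2)/2-(p-\hat p)^2/2$. A fully informed recipient attains $\hat p=p$. If $i'\ne i$, the recipient loses at least $1/(8M^2)=2\varepsilon_0$. It thus suffices to show that $\Pr(i'=i)\le1/2$.

By rigidity, applied at the first separation, the probability of leaving the walker and later rejoining it is at most $1/4$. It remains to show that the probability of never leaving it is at most $1/4$.

Call a step of the walk *branching* if the walker has several out-neighbors. Call it a *coincidence* if, in addition, the walker makes the move that the recipient would make without a message at that time. That move is determined before the walker's move is drawn. So a $q$-step is a coincidence with conditional probability at most $1/q$. A recipient that never leaves the walker needs an update or a coincidence at every branching step.

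*Part (a).* Choose $q$ with $24H\le q<48H$. Use $q$-steps followed by the funnel, with $H-1$ steps in total. The sum of $3/q$ over all the field sizes used, one for each step, is at most $1/4$. Hence the course is $(1/4)$-rigid, and the expected number of coincidences is at most $1/12$. With at most $H-2$ updates, at least one coincidence is needed. The probability of never leaving the walker is therefore at most $1/12$.

*Part (b).* Fix $d\ge2$, and choose $q$ with $24(d+1)\le q<48(d+1)$. Let $C_0$ be a single $q$-step from the start vertex. Build $C_{h+1}$ from $C_h$ in three parts.

1. Run $C_h$, which ends in a layer of $q^2$ vertices.
2. Give these vertices turns, one after another. In its turn, vertex $x$ is the start of a new copy of $C_h$, whose end vertices are labeled $(x,y)$. Before and after a turn, vertices wait on private paths with no branching.
3. Apply a $q$-step to the resulting $q^4$ vertices.

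Only one copy of $C_h$ is present in any layer. Each level thus adds at most $q^2+q^4$ to the width, and $C_d$ has width $O(dq^4)=O(d^5)$. Every walk in $C_h$ has the same number $b_h$ of branching steps, with $b_0=1$ and $b_{h+1}=2b_h+1$.

Suppose $C_h$ is $\beta_h$-rigid. Agents that finish the first part at different vertices take different turns, so they cannot meet in the second part. Agents that are apart in the second part can meet there only if they are in the same copy of $C_h$. In either case, they meet before the last step with probability at most $\beta_h$. So $C_{h+1}$ is $(\beta_h+3/q)$-rigid, and $\beta_d\le3(d+1)/q\le1/8$.

Append the funnel to $C_d$. The resulting course is $(1/4)$-rigid, and every walk has the same number $b\ge2^d$ of branching steps. The expected number of coincidences is at most $b/64$. With at most $2^{d-1}$ updates, at least $b/2$ coincidences are needed. By Markov's inequality, this has probability at most $1/32$. Taking $d=\Theta(S^{1/5})$ completes the proof. □

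## 5. Conclusion

For a single monotone precondition and bounded total reward, the two commitment types differ in the coupling they can require. A recipient of fixed size needs only a bounded amount of run-time communication about an achievement, however long the task and however complex the provider. A four-state recipient of a maintenance commitment can need updates at a constant fraction of all time steps. This supports the central claim of [1] in a form that no change of message language or interpretation can overcome.

Theorem 3 also constrains what an update should say. Reporting the current distribution of the toggle time at every step is not enough, since in those instances it does not change until the last decision. The protocol of Theorem 1 instead reports a forecast of the recipient's own future values.

The main limitation is quantitative. We give no explicit value for $k(S,\varepsilon)$, so Theorem 1 is an existence result rather than a practical algorithm. The true growth rate remains open, as does the case in which the recipient also influences the provider.
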